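# The Exact Communication Threshold for High-Order Nonlinear Leader-Follower Tracking by Differentiable Diffusive Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed observers let high-order followers track a leader while exchanging only a few scalars. This paper determines how many are needed when communication is sampled. We consider identical agents with known strict-feedback dynamics of order $l$, whose nonlinearities have bounded, uniformly continuous gradients. Each agent measures only its first state and broadcasts $k$ exact real numbers per round over a fixed, unknown, possibly directed graph. The graph belongs to a known family whose grounded Laplacian eigenvalues form a compact set $E$ in the open right half-plane. For an input-free leader and continuously differentiable diffusive protocols common to all agents, exponential tracking is possible if and only if

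$$
\alpha^*=\min_{1\le j\le l}\frac{\min(j,k)\,g-\chi_j}{j}>0 .
$$

Here $g$ is the Green's function of $E$ at the origin, and $\chi_j$ is the largest growth rate of $j$-dimensional volumes along the leader's motions. Every positive rate below $\alpha^*$ is attained globally, with graph-dependent constants, and no rate above it is attained even locally. For all undirected graphs with eigenvalues in a given interval, the constants can be made independent of the network size on any prescribed ball of initial errors. With size-independent constants, the bound persists even if the leader transmits arbitrary messages and its neighbors run arbitrary programs.

## 1 Introduction

Cooperative control of multi-agent systems (MASs) depends on what the agents can measure and what they can tell each other. Both resources become scarce as the order of the dynamics grows. Early high-order designs feed back all the states of the neighbors [1], and later work has sought to reduce this demand.

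Yan, Yang and Fang [2] show that measuring the first state of each agent can suffice. In their linear design, neighbors exchange three scalars whatever the order. They also treat Lipschitz strict-feedback agents under small-gain conditions, and they leave directed graphs for future work. Aldana-López et al. [3] estimate an integrator leader with one scalar on undirected graphs, and Rostami and Kia [4] use scalar messages in distributed optimization. These results give sufficient conditions. They leave open what short messages cost when the agents communicate at a finite rate, and when such messages stop being enough.

We answer both questions for the nonlinear model of [2], assuming known nonlinearities with bounded, uniformly continuous gradients. Communication is synchronous and noise-free, and the graph is fixed but known only to belong to a family with a compact eigenvalue set. Protocols are continuously differentiable, diffusive and common to all agents. They may be nonlinear and time-varying, and may have any amount of memory. The exact results concern an input-free leader. There are two contributions.

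First, we construct an observer-based protocol that attains every positive rate below $\alpha^*$ using only first-state measurements. The main difficulty is specific to nonlinear agents with $k<l$. The directions that must be transmitted depend on the leader's unknown state. They need not vary continuously or be gradients of any message function, yet all agents must use the same ones. We overcome this at an arbitrarily small cost in communication time.

Second, we prove that no protocol in the class does better, even with full state measurements. Each scalar channel is thus worth $g$ nats per round. Exponential tracking is possible exactly when the leader's fastest expansion is below $g$ and its total expansion is below $kg$. We know of no earlier necessary and sufficient condition of this kind for nonlinear agents with $k<l$.

Three further lines of research are close to this work.

1) *Consensusability of linear agents.* You and Xie [5] relate the product of the unstable poles to the Laplacian eigenratio for single-input agents with static gains. Dynamic filters and gain-margin methods enlarge the admissible range [6,7]. For integrator chains, $k=1$ and an eigenvalue interval, our formula agrees with a rate bound for linear online optimization algorithms [8]. Allocating channels to unstable modes is familiar from [9].

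2) *Synchronization of nonlinear networks.* The master stability function [10] and its discrete-time counterparts [11] analyze a given coupling. We use the same linearization, but optimize over all couplings.

3) *Data-rate theorems.* The total expansion in our threshold is the quantity behind the restoration entropy of Matveev and Pogromsky [12], which concerns a single digital link. Our links carry exact real numbers, and the limitation comes from the graph.

The construction borrows polynomial acceleration [13,14], McNaughton's scheduling rule [15], the shifted covers of dimension theory [16], and the Hankel identification of [17].

Section 2 fixes notation. Section 3 formulates the problem, presents the protocol and analyzes its convergence. Section 4 proves the matching limits. Section 5 evaluates an example, and Section 6 concludes.

## 2 Notation

The followers are numbered $1,\dots,N$ and the leader is numbered $0$. The weight $a_{ij}\ge0$ is positive when follower $i$ hears follower $j$, and $b_i\ge0$ is positive when it hears the leader. In the latter case the follower is called *informed*. Let $L$ be the Laplacian of the follower graph and $H=L+\operatorname{diag}(b_1,\dots,b_N)$. We identify a network with its matrix $H$, which is symmetric when the follower graph is undirected.

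Unmarked norms are Euclidean or spectral. The matrix $\wedge^jX$ consists of the $j\times j$ minors of $X$. It satisfies $\wedge^j(XY)=(\wedge^jX)(\wedge^jY)$, and its norm is the product of the $j$ largest singular values of $X$.

Let $E$ be a nonempty compact subset of the open right half-plane. We write $g(E)\in(0,\infty]$ for the value at $0$ of the Green's function of the unbounded component of $\mathbb C\setminus E$ with pole at infinity. It is infinite when $E$ has zero logarithmic capacity. For an interval,

$$
g([\underline\lambda,\bar\lambda])=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \kappa=\bar\lambda/\underline\lambda>1. \tag{1}
$$

**Lemma 1.**

(a) If $g(E)<\infty$, every polynomial $q$ of degree at most $d$ satisfies $|q(0)|\le e^{d\,g(E)}\max_E|q|$.

(b) If $E$ is symmetric under conjugation and $0<\gamma<g(E)$, there are $d\ge1$ and a real polynomial $p$ of degree at most $d$ with $p(0)=1$ and $\max_E|p|\le\frac12e^{-\gamma d}$.

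(c) If nonempty compact sets $E_n$ increase to $E$, then $g(E_n)\to g(E)$.

**Proof:** Part (a) is Bernstein's lemma. Part (b) follows from its asymptotic sharpness for Fekete polynomials, after replacing the coefficients by their real parts; see [18, §5.5].

Part (c) is immediate from $g(E_n)\ge g(E)$ if $\operatorname{cap}E=0$. Otherwise $\operatorname{cap}E_n\to\operatorname{cap}E>0$ by [18, §5.1]. The difference of the two Green's functions is nonnegative and harmonic on the unbounded component of the complement of $E$, including infinity. Its value at infinity is $\log(\operatorname{cap}E/\operatorname{cap}E_n)\to0$. Harnack's inequality then gives convergence at $0$. $\bullet$

## 3 Leader-Follower Tracking with Nonlinear High-Order Dynamics

### 3.1 Problem Formulation

As in [2], agent $i\in\{0,\dots,N\}$ obeys

$$
\begin{aligned}
\dot x_{i,m}&=x_{i,m+1}+f_m(x_{i,1},\dots,x_{i,m}),\qquad m=1,\dots,l-1,\\
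\dot x_{i,l}&=u_i+f_l(x_{i,1},\dots,x_{i,l}).
\end{aligned}\tag{2}
$$

**Assumption 1.** Each $f_m$ is known and has a bounded, uniformly continuous gradient.

The gradients need not be small. The cosine nonlinearities simulated in [2] satisfy this assumption.

Communication takes place in rounds $t=0,1,\dots$ at times $t\tau$, and we write $x_i[t]=x_i(t\tau)\in\mathbb R^l$. Let $F$ be the time-$\tau$ map of (2) with zero input. By the variational equation and Gronwall's inequality, $DF$ is bounded and uniformly continuous, and $(DF)^{-1}$ is bounded.

The leader starts in a known nonempty set $K$ with $F(K)\subseteq K$, such as an attractor or all of $\mathbb R^l$. Define

$$
\chi_j=\lim_{t\to\infty}\frac1t\log\sup_{x\in K}\|\wedge^jDF^t(x)\|,\qquad j=1,\dots,l. \tag{3}
$$

These limits exist by subadditivity and are finite.

**Assumption 2.** The network is a fixed, unknown member of a known family $\mathcal H$. The set $E=\bigcup_{H\in\mathcal H}\operatorname{spec}H$ is a compact subset of the open right half-plane.

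One example is a digraph rooted at the leader whose weights lie in given compact positive intervals. Another is the family $\mathcal U[\underline\lambda,\bar\lambda]$ of all undirected networks, of every size, with spectrum in $[\underline\lambda,\bar\lambda]$, where $0<\underline\lambda<\bar\lambda$. For this family $E$ is the whole interval. We set $g=g(E)$ and

$$
\alpha^*=\min_{1\le j\le l}\frac{\min(j,k)\,g-\chi_j}{j}. \tag{4}
$$

Let $\xi_i[t]$ consist of $x_i[t]$ and the agent's memory, with $\xi_i[0]=x_i[0]$. The memory has a finite dimension that may depend on $t$. A protocol has the form

$$
\begin{aligned}
\zeta_i[t]&=\varphi_t(\xi_i[t])\in\mathbb R^k,\\
s_i[t]&=\sum_{j=1}^Na_{ij}(\zeta_i[t]-\zeta_j[t])+b_i(\zeta_i[t]-\zeta_0[t]),\\
\xi_i[t+1]&=G_t(\xi_i[t],s_i[t]).
\end{aligned}\tag{5}
$$

Thus agent $i$ broadcasts $\zeta_i$ and hears $s_i$. The map $G_t$ summarizes the action of the plant and its local controller between two rounds. The leader runs the same maps with $s_0=0$.

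A protocol is *admissible* if $\varphi_t$ and $G_t$ are $C^1$ and it is diffusive, meaning that an agent which has heard only zeros applies zero input. In particular, $x_0[t]=F^t(x_0[0])$.

Let $e[t]$ stack the errors $e_i[t]=x_i[t]-x_0[t]$. A protocol *achieves rate $\alpha$ locally* if every $H\in\mathcal H$ has constants $C_H,\delta_H>0$ such that

$$
\|e[t]\|\le C_He^{-\alpha t}\|e[0]\|\quad\text{for all }t\ge0,\ x_0[0]\in K,\ \|e[0]\|\le\delta_H. \tag{6}
$$

It does so *globally* if $\delta_H=\infty$ for all $H$. The objective is to find the supremum of the achievable rates.

### 3.2 The Proposed Algorithm

Fix $0<\alpha<\alpha^*$. The protocol runs in cycles of $P$ rounds. In each cycle an agent reconstructs its own state, estimates where the leader will be at the end of the cycle, and steers there. The next lemma supplies the first and last of these operations.

**Lemma 2.** There is $\tau_0\in(0,\tau/l]$ with the following properties.

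(a) Under zero input, the map from the initial state to the first-state samples at times $0,\tau_0,\dots,(l-1)\tau_0$ is a $C^1$ diffeomorphism of $\mathbb R^l$ with Lipschitz inverse.

(b) Any $x$ can be steered to any $x'$ by a unique input that is constant on each of $l$ consecutive intervals of length $\tau_0$. Its values are $C^1$ in $(x,x')$. They are bounded by a constant times the distance from $x'$ to the endpoint of the unforced motion.

**Proof:** Use $\tau_0$ as the time unit, and put $\tilde x_m=\tau_0^{m-1}x_m$ and $\tilde u=\tau_0^lu$. Then (2) becomes an integrator chain perturbed by the terms $\tau_0^mf_m$. Their derivatives with respect to $\tilde x_j$ are $\tau_0^{m-j+1}\partial_jf_m=O(\tau_0)$, since $j\le m$.

Hence the Jacobians of the sampling map and of the input-to-endpoint map are uniformly within $O(\tau_0)$ of those of the chain. For the chain, the first is a Vandermonde matrix with rescaled columns. The second is the controllability matrix of the sampled chain. Both are constant and invertible. For small $\tau_0$, the contraction principle makes both maps bijective with uniformly Lipschitz inverses. The implicit function theorem gives differentiability. $\bullet$

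**Parameters.** By (4), we can choose $\beta>\alpha$ and finite numbers $0<\gamma'<\gamma<g$ such that

$$
\chi_j+j\beta<\min(j,k)\gamma',\qquad j=1,\dots,l. \tag{7}
$$

Take $d$ and $p(\lambda)=1+\sum_{r=1}^dp_r\lambda^r$ from Lemma 1(b), and set $\mu=e^{-\gamma d}$. Choose an integer $M>l$ with

$$
\nu:=\frac{\gamma'M}{\gamma(M-l)}<1 .
$$

For an integer $S$, put $T=MSd$ and $\Psi=F^{T+1}$. By (3) and (7), we can take $S\ge l/(1-\nu)$ so large that

$$
\log\|\wedge^jD\Psi(x)\|+j\beta T\le\min(j,k)\gamma'T\qquad(x\in K,\ 1\le j\le l), \tag{8}
$$

$$
2\cdot4^Me^{-\beta T}\le e^{-\alpha(T+1)}. \tag{9}
$$

**Slots.** A slot lasts $d$ rounds. Each agent enters it with a vector $w_i^{(0)}=w_i\in\mathbb R^k$. In the $r$th round it broadcasts $w_i^{(r-1)}$ and stores what it hears as $w_i^{(r)}$. The leader stores zeros.

On each channel, (5) gives $w^{(r)}=H^r(w-w_0\mathbf 1)$ for $r\ge1$. The agent can therefore compute

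$$
y_i=\sum_{r=1}^dp_rw_i^{(r)}=\big[(p(H)-I)(w-w_0\mathbf 1)\big]_i, \tag{10}
$$

and the leader obtains $y_0=0$.

**Directions.** For $x\in K$, let $\sigma_1\ge\dots\ge\sigma_l$ be the singular values of $D\Psi(x)$, with orthonormal right singular vectors $v_1,\dots,v_l$. Set

$$
\ell_j=\max\{0,\log\sigma_j+\beta T\},\qquad D_j=\Big\lceil\frac{\ell_j}{(M-l)\gamma d}\Big\rceil . \tag{11}
$$

By (8), $\ell_j\le\gamma'T$ and $\sum_j\ell_j\le k\gamma'T$. Consequently,

$$
D_j\le\nu S+1\le S,\qquad \sum_jD_j\le k\nu S+l\le kS .
$$

List $D_1$ copies of $v_1$, then $D_2$ copies of $v_2$, and so on. Pad the list with zero vectors to length $kS$. For $r=1,\dots,S$, let $V_r(x)\in\mathbb R^{l\times k}$ have as its columns the entries numbered $r,S+r,\dots,(k-1)S+r$. Since $D_j\le S$, the vector $v_j$ occurs in exactly $D_j$ of these matrices, and never twice in the same one.

**Covers.** The matrices $V_r(x)$ need not be continuous in $x$. We therefore freeze them on small cubes, and compare different cubes through the continuous weight

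$$
W(x)=\Big(\max\big\{1,\ e^{\beta T}(D\Psi(x)^\top D\Psi(x))^{1/2}\big\}\Big)^{1/(M-l)} .
$$

The maximum and the powers act on eigenvalues, so $W(x)v_j=e^{\ell_j/(M-l)}v_j$. The function $W$ is bounded and uniformly continuous, and $W\succeq I$. Hence there is $\Delta>0$ such that

$$
\|W(x)^sW(x')^{-s}\|\le2\quad\text{if }\|x-x'\|\le10M\Delta\sqrt l,\quad s=0,\dots,M-l. \tag{12}
$$

For $q=1,\dots,M$, grid $q$ consists of the hyperplanes on which some coordinate lies in $10\Delta(q+M\mathbb Z)$. It divides $\mathbb R^l$ into open cubes of side $10M\Delta$. In each cube $Q$ that meets $K$, fix a point $x_Q\in Q\cap K$.

Let $\varrho_q(z)$ be the distance from $z$ to grid $q$. Each coordinate of $z$ is at distance less than $5\Delta$ from at most one point of $10\Delta\mathbb Z$. Therefore

$$
\text{every }z\text{ satisfies }\varrho_q(z)\ge5\Delta\text{ for at least }M-l\text{ values of }q. \tag{13}
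$$

Choose smooth periodic functions $\theta_q,\tilde\theta_q:\mathbb R^l\to[0,1]$ such that

- $\tilde\theta_q=0$ where $\varrho_q\le\Delta$, and $\tilde\theta_q=1$ where $\varrho_q\ge2\Delta$;
- $\theta_q=0$ where $\varrho_q\le4\Delta$, and $\theta_q=1$ where $\varrho_q\ge5\Delta$.

**Blocks.** Each agent holds an observer state $z_i\in\mathbb R^l$. A block consists of $M$ stages of $S$ slots each. In slot $r$ of stage $q$, the agent finds the cube $Q$ of grid $q$ that contains $z_i$. Its slot input and subsequent update are

$$
w_i=\tilde\theta_q(z_i)V_r(x_Q)^\top(z_i-x_Q),\qquad z_i\leftarrow z_i+\theta_q(z_i)V_r(x_Q)\,y_i. \tag{14}
$$

If $z_i$ lies on the grid or its cube misses $K$, the agent uses $w_i=0$ and leaves $z_i$ unchanged. These maps are smooth because the cutoffs vanish near the grid.

At the end of the block, every agent sets $z_i\leftarrow\Psi(z_i)$. A block takes $T$ rounds but advances the observer by $T+1$ rounds. This gain pays for the other steps of the cycle.

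**Cycles.** Let $n\ge0$ and $J\ge1$ be integers, and let $\varepsilon_0,\eta>0$. They are selected in Section 3.3. Put

$$
n_b=2+2ln+lJd,\qquad P=n_b(T+1).
$$

With rounds counted from the start of the cycle, each agent does the following.

1. After a silent round, it reconstructs $x_i[0]$ by Lemma 2(a) and sets $z_i=x_i[0]$.

2. If $n\ge1$, it computes a backup estimate. For each $m=1,\dots,l$, it runs the slot recursion for $2n$ rounds from $w_i=x_{i,m}[0]$ and records the scalars $o_r=w_i^{(r)}$. With $o=(o_1,\dots,o_n)^\top$ and $X=[o_{r+r'}]_{r,r'=1}^n$, it forms
$$
\hat e_{i,m}=o^\top X\big(X^2+\varepsilon_0^2(1+\|o\|^2)I\big)^{-1}o. \tag{15}
$$
It then sets $\hat z_i=F^P(x_i[0]-\hat e_i)$.

3. For each $m$, it runs $J$ slots on one channel with $w_i=z_{i,m}$ and the update $z_{i,m}\leftarrow z_{i,m}+y_i$.

4. It runs $n_b$ blocks.

5. After a final silent round, it uses Lemma 2(b) to reach
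$$
x_i[P]=\begin{cases}z_i,&n=0,\\ \hat z_i+\psi\big((z_i-\hat z_i)/(4\eta)\big)(z_i-\hat z_i),&n\ge1,\end{cases} \tag{16}
$$
and clears its memory. Here $\psi:\mathbb R^l\to[0,1]$ is smooth, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$.

The input is zero until the last $l\tau_0$ time units. The state from which steering starts is therefore computable from $x_i[0]$. The five steps take $n_b+n_bT=P$ rounds.

An agent that hears only zeros obtains $z_i=\hat z_i=F^P(x_i[0])$, so its steering input is zero. Any sequence of cycles is thus an admissible protocol, and it measures only the first state.

### 3.3 Convergence Analysis

For $H\in\mathcal H$, the spectral radius of $p(H)$ is at most $\mu/2$. We can therefore define

$$
\|w\|_H^2=\sum_{r\ge0}\mu^{-2r}\|p(H)^rw\|^2,\qquad c_H^2=\sum_{r\ge0}\mu^{-2r}\|p(H)^r\|^2 .
$$

This is an inner-product norm on $\mathbb R^N$, and

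$$
\|w\|\le\|w\|_H\le c_H\|w\|,\qquad \|p(H)w\|_H\le\mu\|w\|_H. \tag{17}
$$

We use the same symbol for its tensor product with the Euclidean norm on $\mathbb R^l$, and for the induced operator norm. If $H$ is symmetric, then $c_H\le2$.

Let $\mathcal H_n$ consist of the members of $\mathcal H$ with $N\le n$ and $\|H\|\le n$. On $\mathcal H_n$, the Schur form of $p(H)$ gives $\|p(H)^r\|\le\mathrm{const}\cdot(1+r)^{n-1}(\mu/2)^r$. So $c_H$ is bounded on $\mathcal H_n$.

Let $\tilde z$ stack the observer errors $\tilde z_i=z_i-z_0$. The main estimate concerns one block.

**Lemma 3.** For every $c\ge1$ there is $\varepsilon(c)>0$ with the following property. If $c_H\le c$, $z_0\in K$ and $\|\tilde z\|_H\le\varepsilon(c)$, then the error $\tilde z^+$ after one block satisfies

$$
\|\tilde z^+\|_H\le e^{-\alpha(T+1)}\|\tilde z\|_H .
$$

**Proof:** The leader's value $z_0$ is constant during the slots.

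*One slot.* Consider slot $r$ of stage $q$, and suppose $\|\tilde z\|\le\Delta$. If $\varrho_q(z_0)<3\Delta$, then $\theta_q(z_i)=0$ for all agents, and nothing changes.

Otherwise all $z_i$ lie in the cube $Q$ of $z_0$ and have $\tilde\theta_q(z_i)=1$. Let $\Pi=V_r(x_Q)V_r(x_Q)^\top$, which is an orthogonal projection. By (10) and (14),

$$
\tilde z_i\leftarrow\tilde z_i+\theta_q(z_i)\big[\big((p(H)-I)\otimes\Pi\big)\tilde z\big]_i .
$$

Replacing $\theta_q(z_i)$ by $\theta=\theta_q(z_0)$ gives a linear map. It multiplies the component along each transmitted $v_j$ by $(1-\theta)I+\theta p(H)$ and fixes the other components. By (17), its $H$-norm is at most $1$.

Let $\Theta$ be a common Lipschitz constant of the functions $\theta_q$. The replacement changes the result by at most

$$
c\,\Theta\|\tilde z\|\cdot\|((p(H)-I)\otimes\Pi)\tilde z\|\le2c\Theta\|\tilde z\|_H^2 \tag{18}
$$

in the $H$-norm.

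*The linear part of the block.* The product of the linear maps of stage $q$ is

$$
\mathcal B_q=\sum_{j=1}^l\big((1-\theta)I+\theta p(H)\big)^{D_j}\otimes v_jv_j^\top,
$$

where $D_j$ and $v_j$ are evaluated at $x_Q$. If $\theta=0$, we simply have $\mathcal B_q=I$.

By (13), we can mark exactly $M-l$ stages with $\theta=1$. Let $n_q$ count the marked stages among the first $q$. Write $W$ for $I\otimes W$. In a marked stage, (11) gives $e^{\ell_j/(M-l)}\mu^{D_j}\le1$. In an unmarked stage, $n_q=n_{q-1}$ and $\|\mathcal B_q\|_H\le1$. Since $W(x_Q)$ is diagonal in the frame $v_1,\dots,v_l$, both cases give

$$
\|W(x_Q)^{n_q}\mathcal B_qW(x_Q)^{-n_{q-1}}\|_H\le1 .
$$

By (12), replacing $x_Q$ with $z_0$ increases this bound to at most $4$. The resulting bound also holds when $\theta=0$, since the expression is then the identity. Multiplying over $q$ cancels the intermediate weights, so

$$
\|W(z_0)^{M-l}\mathcal B_M\cdots\mathcal B_1\|_H\le4^M .
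$$

The definition of $W$ gives $\|D\Psi(z_0)W(z_0)^{-(M-l)}\|\le e^{-\beta T}$. Hence

$$
\|(I\otimes D\Psi(z_0))\mathcal B_M\cdots\mathcal B_1\|_H\le4^Me^{-\beta T}. \tag{19}
$$

*The remainder.* Let $\tilde z$ now denote the error at the start of the block. Suppose $\|\tilde z\|_H\le\varepsilon$, where $2\varepsilon\le\Delta$ and $8c\Theta MS\varepsilon\le1$. Induction using (18) shows that the error stays at most $2\|\tilde z\|_H$ through all $MS$ slots. It ends within $8c\Theta MS\|\tilde z\|_H^2$ of $\mathcal B_M\cdots\mathcal B_1\tilde z$.

Let $\omega$ be a nondecreasing modulus of continuity of $D\Psi$. Applying $\Psi$ agent by agent and using (19), we obtain

$$
\|\tilde z^+\|_H\le\Big(4^Me^{-\beta T}+8c\Theta MS\varepsilon\sup\|D\Psi\|+2c\,\omega(2\varepsilon)\Big)\|\tilde z\|_H .
$$

For small $\varepsilon$, depending on the network only through $c$, the bracket is at most $2\cdot4^Me^{-\beta T}$. Now apply (9). $\bullet$

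**Theorem 1.** Suppose Assumptions 1 and 2 hold and $0<\alpha<\alpha^*$. The following can be achieved by admissible protocols that measure only the first state.

(a) One protocol achieves rate $\alpha$ globally. If the sizes and norms of the members of $\mathcal H$ are bounded, it can be taken periodic.

(b) For every $R\ge1$, a periodic protocol achieves rate $\alpha$ locally, with $\delta_H\ge R$ and a common constant $C_H=C$ for all undirected members of $\mathcal H$.

**Proof:** Put $L_F=\max\{1,\sup\|DF\|\}$. Within a cycle,

$$
\|e[t]\|\le L_F^t\|e[0]\|,\qquad 0\le t<P. \tag{20}
$$

Step 3 multiplies $\tilde z=e[0]$ by $p(H)^J\otimes I$. During Step 4, $z_0$ stays in $K$ and ends at $x_0[P]$. By Lemma 3, the observer error after Step 4 satisfies

$$
\|\tilde z\|_H\le e^{-\alpha P}\mu^J\|e[0]\|_H\quad\text{if }\mu^J\|e[0]\|_H\le\varepsilon(c)\text{ for some }c\ge c_H. \tag{21}
$$

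Given $c$ and $R$, choose $J$ so that $\mu^Jc\le\min\{1,\varepsilon(c)/R\}$. Then (17) and (21) give

$$
\|\tilde z\|\le e^{-\alpha P}\|e[0]\|\quad\text{if }c_H\le c\text{ and }\|e[0]\|\le R. \tag{22}
$$

*Part (b).* Take $n=0$ and $c=2$, and repeat the cycle. Then $e[P]=\tilde z$. Equations (20) and (21) give the local rate for every $H$. For symmetric $H$, (20) and (22) give (6) with $\delta_H=R$ and $C=(L_Fe^\alpha)^P$.

*Part (a).* Fix $n\ge1$. Let $c\ge1$ bound $c_H$ on $\mathcal H_n$, and take $R=1$. This determines $J$ and $P$. Set $\eta=e^{-\alpha P}/(10\sqrt n)$.

We first bound the error of the backup estimate. Let $H\in\mathcal H_n$ have eigenvalues $\lambda_1,\dots,\lambda_N$. The Cayley-Hamilton identity $\prod_j(I-H/\lambda_j)=0$ can be written as $I=\sum_{r=1}^n\pi_rH^r$, where $\pi$ is real and

$$
\|\pi\|\le\big(1+1/\min_{\lambda\in E}|\lambda|\big)^n .
$$

In Step 2, $o_r$ is the $i$th entry of $H^r$ applied to the vector of $m$th error components. Hence $e_{i,m}[0]=\pi^\top o$ and $o=X\pi$. The matrix $X$ is symmetric, so with $\varepsilon_1=\varepsilon_0\sqrt{1+\|o\|^2}$,

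$$
|e_{i,m}[0]-\hat e_{i,m}|=\big|\pi^\top\varepsilon_1^2X(X^2+\varepsilon_1^2I)^{-1}\pi\big|\le\tfrac12\varepsilon_1\|\pi\|^2 .
$$

On $\mathcal H_n$, $\|o\|$ is bounded by a constant times $\|e[0]\|$. Also, $F^P$ is Lipschitz. We can therefore choose $\varepsilon_0$ so that

$$
\|\hat z_i-x_0[P]\|\le\eta(1+\|e[0]\|)\qquad(H\in\mathcal H_n). \tag{23}
$$

We claim that

$$
\|e[P]\|\le e^{-\alpha P}\|e[0]\|\quad\text{for all }e[0]\text{ and all }H\in\mathcal H_n. \tag{24}
$$

Suppose first that $\|e[0]\|\le1$. If $\|z_i-\hat z_i\|\le4\eta$, then $x_i[P]=z_i$. Otherwise (23) gives

$$
\|z_i-x_0[P]\|\ge2\eta\ge\|\hat z_i-x_0[P]\|,
$$

and $x_i[P]$ is a convex combination of $z_i$ and $\hat z_i$. In both cases $\|e_i[P]\|\le\|\tilde z_i\|$, so (22) applies.

Suppose next that $\|e[0]\|>1$. By (16), $x_i[P]$ is within $8\eta$ of $\hat z_i$. Then (23) gives $\|e_i[P]\|\le10\eta\|e[0]\|$, and the choice of $\eta$ proves (24).

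If $\mathcal H=\mathcal H_n$ for some $n$, repeating this cycle proves (a) with a periodic protocol.

For a general family, we also need the weaker bound

$$
\|e[P]\|\le C_{H,n}\|e[0]\|\quad\text{for all }e[0]\text{ and every }H\in\mathcal H. \tag{25}
$$

Formula (15) always gives $|\hat e_{i,m}|\le\|o\|/(2\varepsilon_0)$. So the error of $\hat z_i$ is at most a constant times $\|e[0]\|$. When $\|e[0]\|_H\le\varepsilon(c_H)$, the same holds for $z_i$ by (21), and hence for their convex combination. Otherwise $\|x_i[P]-\hat z_i\|\le8\eta\le8\eta\|e[0]\|_H/\varepsilon(c_H)$. This proves (25).

Finally, choose $\alpha_1\in(\alpha,\alpha^*)$ and construct, for each $n$, the above cycle for rate $\alpha_1$. Let $P_n$ be its length. Run these cycles in increasing order of $n$. Use cycle $n$ at least once, and repeat it until the total elapsed time is at least $(n+1)P_{n+1}$ rounds. The cycle in progress at round $t$ then has length $o(t)$.

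Each $H$ lies in $\mathcal H_n$ for all large $n$. Apply (25) to the finitely many earlier cycles, (24) to the later ones, and (20) to the unfinished one. This yields

$$
\|e[t]\|\le C_He^{-\alpha_1t+o(t)}\|e[0]\|,
$$

where the $o(t)$ term depends only on the protocol. Enlarging $C_H$ gives (6) with $\delta_H=\infty$. $\bullet$

**Remark 1.** By Lemma 2(b) and Gronwall's inequality, the errors and inputs between rounds $t$ and $t+1$ are bounded by a constant times $\|e[t]\|+\|e[t+1]\|$. All states therefore converge in continuous time at rate $\alpha/\tau$. The construction establishes attainability and is not tuned for implementation, since its cycles and constants can be very large. $\bullet$

The periodic protocol in part (a) also tolerates a maneuvering leader, without using its input.

**Corollary 1.** In Theorem 1(a), let $K=\mathbb R^l$ and let the sizes and norms in $\mathcal H$ be bounded. Suppose the leader applies an arbitrary bounded measurable input $u_0$, while computing its messages as before. Under the periodic protocol, there is $C$ such that, for all initial states,

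$$
\|e[t]\|\le Ce^{-\alpha t}\|e[0]\|+C\|u_0\|_\infty .
$$

**Proof:** Consider one cycle. By Lemma 2(a) and Gronwall's inequality, the leader's samples are those of an unforced motion from a point $\bar x$ with $\|\bar x-x_0[0]\|=O(\|u_0\|_\infty)$. The followers receive exactly the messages of an input-free leader started at $\bar x$. Moreover, $\|F^P(\bar x)-x_0[P]\|=O(\|u_0\|_\infty)$. Hence (24) gives

$$
\|e[P]\|\le e^{-\alpha P}\|e[0]\|+O(\|u_0\|_\infty).
$$

Iterate this inequality, and use Gronwall's inequality inside each cycle. $\bullet$

## 4 Fundamental Limits of High-Order Tracking

We now show that $\alpha^*$ cannot be exceeded. In this section the agents may measure their full states.

Fix an admissible protocol. Let $\xi[t]$ be the trajectory of an agent that starts at $x\in K$ and hears only zeros. Define

$$
\Phi_t=\partial_\xi G_t(\xi[t],0),\qquad \Gamma_t=\partial_sG_t(\xi[t],0)\,D\varphi_t(\xi[t]).
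$$

With $\Pi_t$ the projection onto the plant state, set

$$
Y_t(x,\lambda)=\Pi_t(\Phi_{t-1}+\lambda\Gamma_{t-1})\cdots(\Phi_0+\lambda\Gamma_0)=\sum_{r=0}^t\lambda^rY_{t,r}(x).
$$

This is an $l\times l$ matrix polynomial. By (5) and the chain rule, the derivative of $e[0]\mapsto e[t]$ at zero is $Y_t(x,H):=\sum_rH^r\otimes Y_{t,r}(x)$. Since the protocol is diffusive,

$$
Y_t(x,0)=DF^t(x). \tag{26}
$$

**Lemma 4.** Let $E'$ be a nonempty compact subset of the open right half-plane. Suppose $\|Y_t(x,\lambda)\|\le Ce^{-\alpha t}$ for all $t\ge0$, $x\in K$ and $\lambda\in E'$. Then

$$
\chi_j+j\alpha\le\min(j,k)\,g(E'),\qquad j=1,\dots,l .
$$

**Proof:** We may assume $g(E')<\infty$. Expand a $j\times j$ minor of $\Phi_t+\lambda\Gamma_t$ multilinearly in its columns. Terms that take more than $k$ columns from $\Gamma_t$ vanish, because $\operatorname{rank}\Gamma_t\le k$. The minor thus has degree at most $\min(j,k)$ in $\lambda$.

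By multiplicativity, the entries of $\wedge^jY_t(x,\lambda)$ have degree at most $\min(j,k)t$. On $E'$, this matrix has norm at most $C^je^{-j\alpha t}$. Apply Lemma 1(a) to $u^\top(\wedge^jY_t(x,\lambda))v$ for real unit vectors $u,v$. With (26), we obtain

$$
\|\wedge^jDF^t(x)\|\le C^j\exp\big(t\min(j,k)g(E')-j\alpha t\big).
$$

Take the supremum over $x\in K$ and use (3). $\bullet$

**Theorem 2.** Under Assumptions 1 and 2, if an admissible protocol achieves a rate $\alpha\in\mathbb R$ locally, then $\alpha\le\alpha^*$.

**Proof:** Differentiating at $e[0]=0$ in (6) gives $\|Y_t(x,H)\|\le C_He^{-\alpha t}$. If $Hw=\lambda w$ with $w\ne0$, then

$$
Y_t(x,H)(w\otimes v)=w\otimes Y_t(x,\lambda)v .
$$

So the same bound holds for $Y_t(x,\lambda)$. The sets

$$
E_n=\{\lambda\in E:\ \|Y_t(x,\lambda)\|\le ne^{-\alpha t}\text{ for all }t\ge0,\ x\in K\}
$$

are therefore compact and increase to $E$. Apply Lemma 4 to $E_n$ for large $n$, and then Lemma 1(c). This gives $\chi_j+j\alpha\le\min(j,k)g$ for every $j$. $\bullet$

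Theorem 2 treats all agents alike. In [2], however, the leader and its neighbors play special roles, and such roles could be used to probe the graph. The next theorem shows that they cannot improve a guarantee whose constant is independent of the network.

**Theorem 3.** Let Assumption 1 hold and $\mathcal H=\mathcal U[\underline\lambda,\bar\lambda]$. Let the uninformed followers run a common admissible protocol. The input-free leader may transmit arbitrary messages, and the informed followers may run arbitrary programs. If (6) holds on $\mathcal H$ with $C_H=C$ independent of $H$, then $\alpha\le\alpha^*$. The radii $\delta_H$ may depend on $H$.

**Proof:** By Kesten's theorem [19], the Laplacian of the infinite $n$-regular tree has spectrum $[n-2\sqrt{n-1},\,n+2\sqrt{n-1}]$. Choose $n\ge3$ so that the ratio of the upper to the lower endpoint is less than $\bar\lambda/\underline\lambda$.

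Form the Cartesian product of this tree with the line $\mathbb Z$. Give the tree edges weight $\omega_1$ and the line edges weight $\omega_2$. The resulting Laplacian $H_\infty$ has spectrum

$$
\big[\omega_1(n-2\sqrt{n-1}),\ \omega_1(n+2\sqrt{n-1})+4\omega_2\big].
$$

Choose $\omega_1,\omega_2>0$ so that this interval equals $[\underline\lambda,\bar\lambda]$.

Fix $t$, a point $x\in K$, and an $\mathbb R^l$-valued vector $v$ supported on a finite vertex set $U$. Take as followers the vertices of a finite ball containing every vertex within distance $2t+1$ of $U$. Let $b_i$ be the total weight of the edges from $i$ that leave the ball. The matrix $H$ of this network is a principal submatrix of $H_\infty$, so $H\in\mathcal H$. All followers within distance $2t$ of $U$ are uninformed.

Start the leader at $x$ and take $e[0]=\epsilon v$. Information travels one edge per round. At round $t$, the followers within distance $t$ of $U$ therefore have the states they would have in the infinite network. Their errors are

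$$
\epsilon\,[Y_t(x,H_\infty)v]_i+o(\epsilon).
$$

Since $Y_t$ has degree at most $t$, the vector $Y_t(x,H_\infty)v$ vanishes at all other vertices. Letting $\epsilon\to0$ in (6) gives

$$
\|Y_t(x,H_\infty)v\|\le Ce^{-\alpha t}\|v\| .
$$

Finitely supported vectors are dense in $\ell^2$, so this bounds the operator norm. Every point of $[\underline\lambda,\bar\lambda]$ is an approximate eigenvalue of the self-adjoint operator $H_\infty$. Hence $\|Y_t(x,\lambda)\|\le Ce^{-\alpha t}$ on the whole interval. Lemma 4 completes the proof. $\bullet$

Define the total expansion rate $h=\max\{0,\chi_1,\dots,\chi_l\}$.

**Corollary 2.** Under Assumptions 1 and 2, the following are equivalent.

1. Some admissible protocol achieves a positive rate locally.
2. Some admissible protocol that measures only the first state achieves a positive rate globally.
3. $\chi_1<g$ and $h<kg$.

If $\chi_1<g$, the least sufficient number $k\ge1$ of scalars is $\lfloor h/g\rfloor+1$. If $\chi_1\ge g$, no number suffices. For $\mathcal U[\underline\lambda,\bar\lambda]$ and $h>0$, condition 3 reads

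$$
\kappa<\coth^2\Big(\tfrac12\max\{\chi_1,h/k\}\Big). \tag{27}
$$

**Proof:** By Theorems 1 and 2, each of conditions 1 and 2 is equivalent to $\alpha^*>0$. This means that $\chi_j<\min(j,k)g$ for all $j$. Since $\chi_j\le j\chi_1$, it is equivalent to condition 3. Formula (27) follows from (1). $\bullet$

**Remark 2.** If $\Lambda$ is a Lipschitz constant of the drift in (2), then $h\le l\tau\Lambda$. One scalar therefore suffices at any order when the rounds are frequent enough. This is consistent with the order-independent message counts found in continuous time [2,3]. For integrator chains, $\chi_j=0$ and $\alpha^*=g\min\{1,k/l\}$. Sending $k<l$ scalars then reduces the optimal rate by exactly the factor $k/l$. $\bullet$

**Remark 3.** Differentiability cannot simply be dropped from Theorem 2. When a bound on $N$ is known, the unregularized version of (15), with the pseudoinverse of $X$, recovers the error exactly in finitely many rounds, as in [17]. That map is not differentiable at agreement. $\bullet$

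## 5 Numerical Study

We evaluate the formulas on an example whose exponents can be found exactly. Let $K=\mathbb R^l$ and $f_m=\rho_m\sin x_{i,m}$, with $\rho_1\ge\dots\ge\rho_l\ge0$. Then

$$
\chi_j=\tau(\rho_1+\dots+\rho_j).
$$

The lower bound comes from the equilibrium at the origin. For the upper bound, a constant diagonal change of coordinates turns the superdiagonal entries of the drift's Jacobian into any prescribed $\epsilon>0$. The growth rate of $j$-volumes is at most the sum of the $j$ largest eigenvalues of the symmetric part of that Jacobian. This sum is at most $\rho_1+\dots+\rho_j+j\epsilon$, and $\epsilon$ is arbitrary.

Take $l=3$, $(\rho_1,\rho_2,\rho_3)=(1.2,1,0.8)$ and $\tau=0.1$, so that $(\chi_1,\chi_2,\chi_3)=(0.12,0.22,0.30)$. For undirected networks with $\kappa=100$, we have $g=\log(11/9)\approx0.2007$. Equations (4) and (27) give the following values.

| Scalars per round | $\alpha^*$ at $\kappa=100$ | Supremum of feasible $\kappa$ |
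|---|---|---|
| $1$ | $-0.033$ | $45.1$ |
| $2$ | $0.034$ | $178.4$ |
| $3$ or more | $0.081$ | $278.4$ |

At $\kappa=100$, no admissible protocol with one scalar achieves exponential tracking on the whole family, whereas two scalars give global tracking. The first two rows are limited by total volume growth. The last is limited by the fastest single direction, which further channels cannot help.

## 6 Conclusion

We determined the communication threshold and the supremum of the tracking rates for known high-order nonlinear agents under differentiable diffusive protocols, with an input-free leader and exact messages. The dynamics enter only through their volume growth rates, and the graph family only through one value of a Green's function. Measuring only the first state leaves the answer unchanged, and so does requiring global convergence with graph-dependent constants. It remains open whether the same threshold governs global convergence with constants independent of the network size, and how it changes under link noise or switching graphs.

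## References

1. W. Ren, K. L. Moore, Y. Chen. High-order and model reference consensus algorithms in cooperative control of multivehicle systems. *J. Dyn. Syst. Meas. Control* 129 (2007).
2. C. Yan, T. Yang, H. Fang. High-order leader-follower tracking control under limited information availability. arXiv:2207.05284 (2022).
3. R. Aldana-López, D. Gómez-Gutiérrez, E. Usai, H. Haimovich. Exact leader estimation: a new approach for distributed differentiation. *Int. J. Robust Nonlinear Control* (2025); arXiv:2502.09529.
4. M. Rostami, S. S. Kia. Scalar communication via random direction refreshing for distributed optimization. arXiv:2610.05666 (2026).
5. K. You, L. Xie. Network topology and communication data rate for consensusability of discrete-time multi-agent systems. *IEEE Trans. Autom. Control* 56 (2011).
6. G. Gu, L. Marinovici, F. L. Lewis. Consensusability of discrete-time dynamic multiagent systems. *IEEE Trans. Autom. Control* 57 (2012).
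7. Z. Li, J. Chen. Robust consensus of linear feedback protocols over uncertain network graphs. *IEEE Trans. Autom. Control* 62 (2017).
8. A. X. Wu, I. R. Petersen, I. Shames. A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking. Preprint (2025).
9. L. Qiu, G. Gu, W. Chen. Stabilization of networked multi-input systems with channel resource allocation. *IEEE Trans. Autom. Control* 58 (2013).
10. L. M. Pecora, T. L. Carroll. Master stability functions for synchronized coupled systems. *Phys. Rev. Lett.* 80 (1998).
11. F. Bauer, F. M. Atay, J. Jost. Synchronization in discrete-time networks with general pairwise coupling. *Nonlinearity* 22 (2009).
12. A. S. Matveev, A. Y. Pogromsky. Observation of nonlinear systems via finite capacity channels, Part II: restoration entropy and its estimates. *Automatica* 103 (2019).
13. T. A. Driscoll, K.-C. Toh, L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Rev.* 40 (1998).
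14. E. Montijano, J. I. Montijano, C. Sagüés. Chebyshev polynomials in distributed consensus applications. *IEEE Trans. Signal Process.* 61 (2013).
15. R. McNaughton. Scheduling with deadlines and loss functions. *Management Sci.* 6 (1959).
16. P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71 (1965).
17. Y. Yuan, G.-B. Stan, L. Shi, M. Barahona, J. Gonçalves. Decentralised minimum-time consensus. *Automatica* 49 (2013).
18. T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.
19. H. Kesten. Symmetric random walks on groups. *Trans. Amer. Math. Soc.* 92 (1959).
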